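# Markov Potential Games at a Single Initial Distribution: A Sharp Logarithmic Stability Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several analyses of independent learning in Markov Potential Games (MPGs) assume that the potential is the discounted sum of a state-wise potential. We ask how much this adds to the bare requirement that the game be potential from its initial distribution. Suppose that the bare requirement holds up to an error $\alpha$ and that the distribution mismatch coefficient is bounded. We construct a state-wise potential with error $O(1/\log(1/\alpha))$, whatever the number of states. This rate is optimal, already for two players with two actions each. With $S$ states, the worst-case error is of order $\min\{1/\log(1/\alpha),\sqrt{S\alpha}\}$, up to a polylogarithmic factor in the second term. The same law governs a change of the initial distribution. Independent policy mirror descent (PMD) with Euclidean regularization avoids this loss: its limiting Nash regret is $\tilde O(\sqrt\alpha)$.

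## I. Introduction

A Markov game with initial distribution $\rho$ can be viewed as a one-shot game whose strategies are stationary policies. The weakest way to call it a potential game is to require that this one-shot game have a potential in the sense of Monderer and Shapley [11].

Alatur, Barakat and He [1] require more in their study of independent PMD. Their potential condition is imposed only at $\rho$, but the potential must be the value function of a common reward $\phi(s,a)$. They credit this sum form for reducing the dependence on the mismatch coefficient from the fourth power in [4] to the first. Other authors drop the sum form and instead require a potential from every initial state [4], [10].

Many models are only approximately potential [7], and their state spaces are large. This leads to the following question: *if a game is nearly potential from $\rho$, does it nearly have a state-wise potential, with an error that does not grow with the number of states?*

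We prove three results.

- **Upper bound.** An error $\alpha$ at $\rho$ yields an explicit state-wise potential with error $O(1/\log(1/\alpha))$, uniformly in the number of states. For $\alpha=0$ and $\rho$ of full support, the three definitions above coincide.
- **Matching lower bound.** We construct constant-sum games with $S$ states and mismatch coefficient at most $2$ that are potential from $\rho$ up to $O(1/(S\log^2S))$. Every state-wise potential for them has error $\Omega(1/\log S)$.
- **Nash regret.** Euclidean PMD has Nash regret $O(T^{-1/2}+\sqrt\alpha\log(1/\alpha))$, again uniformly in the number of states. The logarithmic loss therefore comes from the sum form and not from the algorithm.

## II. Related Work

Leonardos et al. [10] define MPGs through one potential per initial state and give sufficient conditions, such as potential stage games with action-independent transitions. Ding et al. [4] use the same definition, whereas [1] and [14] assume the sum form. Guo and Zhang [8] characterize exact dynamic potential games for general policy classes.

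Near-potential games were studied in the static setting in [3] and in the Markov setting in [7]. The closest work to ours is by Etesami [6]. He treats general and state-wise $\alpha$-potentials as separate hypotheses, and shows that the latter replaces fractional powers of $\alpha$ in the regret by an additive term. We know of no earlier bound on the state-wise error in terms of the error at a single initial distribution. Table I summarizes the comparison.

Our proofs borrow several ideas. The path formula and the four-cycle test are from [11]. The rank-one commutator identity in the lower bound is the one underlying the Calogero–Moser system [9]. The passage from policies to individual states is in the spirit of direct product testing [5]. Our logarithm is reminiscent of Popa's bound on commutators close to the identity [13], although we do not use that result.

**Table I.** Error of the best state-wise potential, for fixed players, actions, discount and mismatch bound. Here $\ell=\log(1/\alpha)$.

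| Hypothesis | State-wise error |
|---|---|
| MPG in sum form [1], [14] | $0$, by assumption |
| State-wise $\alpha$-potential [6] | at most $\alpha$, by assumption |
| **$\alpha$-potential at $\rho$, any number of states** | $\Theta(1/\ell)$ in the worst case |
| **$\alpha$-potential at $\rho$, at most $S$ states** | $\Omega(\min\{1/\ell,\sqrt{S\alpha}\})$ and $O(\min\{1/\ell,\ell^3\sqrt{S\alpha}\})$ in the worst case |

## III. Preliminaries

**Markov game.** There are $N\ge2$ players, a finite state space $\mathcal S$, and finite action sets $\mathcal A_i$ with product $\mathcal A$. The transition kernel is $P$, the rewards are $r_i:\mathcal S\times\mathcal A\to[0,1]$, and the discount is $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. Let $\Pi$ be the set of stationary product policies.

**Value functions.** For $\pi\in\Pi$ and a reward $w$, let $P_\pi$ and $w_\pi$ be the induced transition matrix and reward vector. Set
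$$G_\pi=(I-\gamma P_\pi)^{-1},\qquad V_w^\pi=G_\pi w_\pi\in\mathbb R^{\mathcal S},\qquad V_i^\pi=V_{r_i}^\pi .$$
For a vector $v$, write $v(\mu)=\mu^\top v$, $\|v\|_\rho=\sum_s\rho_s|v_s|$ and $D_v=\operatorname{diag}(v)$.

**Distribution mismatch coefficient.** As in [1], let $d_\rho^\pi=(1-\gamma)G_\pi^\top\rho$ and $\kappa_\rho=\sup_\pi\|d_\rho^\pi/\rho\|_\infty$.

**Potential errors.** The error of $\Phi:\Pi\to\mathbb R$ at a distribution $\mu$ is
$$\operatorname{err}_\mu(\Phi)=\sup_{i,\pi,\pi_i'}\Big|V_i^{\pi_i',\pi_{-i}}(\mu)-V_i^\pi(\mu)-\Phi(\pi_i',\pi_{-i})+\Phi(\pi)\Big| .$$
We compare
$$\alpha_\mu=\inf_{\Phi:\Pi\to\mathbb R}\operatorname{err}_\mu(\Phi)\qquad\text{and}\qquad\beta_\mu=\inf_{\phi:\mathcal S\times\mathcal A\to\mathbb R}\operatorname{err}_\mu\big(V_\phi(\mu)\big).$$
Clearly $\alpha_\mu\le\beta_\mu$. A game is an MPG in the sense of [1] when $\operatorname{err}_\rho(V_\phi(\rho))=0$ for some $\phi$.

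**Rectangles.** Given players $i\ne j$, a policy $\pi$ and deviations $\pi_i',\pi_j'$, define for any function $F$ on $\Pi$
$$\square F=F(\pi_i',\pi_j',\pi_{-ij})-F(\pi_i',\pi_{-i})-F(\pi_j',\pi_{-j})+F(\pi).$$
Writing $V_i-V_j=(V_i-\Phi)-(V_j-\Phi)$ gives
$$|\square(V_i-V_j)(\mu)|\le4\alpha_\mu. \tag{1}$$

## IV. A Candidate State-Wise Potential

Fix $\bar\pi\in\Pi$ and let $\pi[j]=(\pi_1,\dots,\pi_j,\bar\pi_{j+1},\dots,\bar\pi_N)$. Applying the path formula of [11] from every state gives the vector
$$\Psi^\pi=\sum_{j=1}^N\big(V_j^{\pi[j]}-V_j^{\pi[j-1]}\big).$$
Telescoping shows that, for every player $i$,
$$\Psi^\pi-V_i^\pi=\sum_{j>i}\Big[(V_j-V_i)^{\pi[j]}-(V_j-V_i)^{\pi[j-1]}\Big]+\text{terms free of }\pi_i. \tag{2}$$
Hence a deviation of player $i$ changes $\Psi-V_i$ by a sum of fewer than $N$ rectangles.

If $\Psi$ were a value function, its reward could be read from the Bellman equation. We therefore define
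$$R^\pi=(I-\gamma P_\pi)\Psi^\pi,\qquad \phi(s,a)=\mathbb E\big[R^\sigma(s)\mid\sigma(s)=a\big], \tag{3}$$
where $\sigma$ is a uniformly random deterministic joint policy.

## V. Stability Analysis

Complete proofs appear in Sections VII–IX.

### A. Upper Bound

**Assumption V.1.** The distribution $\rho$ has full support, $\kappa_\rho\le\kappa$, and $\alpha_\rho\le\alpha$ for some $\alpha\in(0,1/3]$.

Unless stated otherwise, $\lesssim$ hides constants depending only on $\gamma$ and $\kappa$. Put
$$\ell=\log(1/\alpha),\qquad\omega=\min\big\{1/\ell,\ \ell^3\sqrt{|\mathcal S|\alpha}\big\}.$$

Inequality (1) bounds a signed average over initial states. The main step is to move the absolute value inside that average.

**Proposition V.2 (Limited Cancellation).** *Under Assumption V.1, every rectangle of players $i\neq j$ satisfies $\|\square(V_i-V_j)\|_\rho\lesssim\omega$.*

**Proof sketch.** A mixed second derivative of $(V_i-V_j)(\rho)$ contains the effect of $i$ on the states where $j$ deviates, together with the reverse effect. These two effects can cancel. When they do, a third derivative equates a sum of squares of the first effect with a quadratic form whose diagonal vanishes. This forces a fixed amount of transition mass at each of about $\ell$ scales. Since the total mass is bounded, the effect is $O(1/\ell)$.

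**Theorem V.3 (Upper Bound).** *Under Assumption V.1, the function $\phi$ in (3) satisfies*
$$\beta_\rho\le\operatorname{err}_\rho\big(V_\phi(\rho)\big)\lesssim N^2\min\{|\mathcal A|,\log^2(e/\omega)\}\,\omega .$$
*Moreover, $\alpha_\mu\lesssim N\|\mu/\rho\|_\infty\,\omega$ for every distribution $\mu$.*

We note three consequences.

- For fixed players and actions, $\beta_\rho=O(1/\log(1/\alpha))$, with no dependence on $|\mathcal S|$.
- At the cost of a factor of order $(\log\log(1/\alpha))^2$, this bound is quadratic in $N$ and free of the action sets.
- The function $\phi$ does not depend on $\alpha$. If $\alpha_\rho=0$, letting $\alpha\to0$ shows that the game is an MPG in the sense of both [1] and [10].

### B. Lower Bound

**Theorem V.4 (Lower Bound).** *For every $\gamma\in(0,1)$ there is $c>0$ such that the following holds for all $S\ge4$ and $\alpha\in(0,1/3]$. There is a two-player constant-sum game with two actions per player, at most $S$ states and uniform $\rho$, for which*
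$$\kappa_\rho\le2,\qquad\alpha_\rho\le\alpha,\qquad\beta_\rho\ge c\min\big\{1/\ell,\sqrt{S\alpha}\big\}.$$
*The same lower bound holds for $\alpha_\mu$, for some distribution $\mu\le4\rho$.*

Together, the two theorems show that guaranteeing a state-wise error $\epsilon$ on all state spaces requires exactly $\alpha=e^{-\Theta(1/\epsilon)}$. The lower bound concerns a hypothesis made at $\rho$ alone. It does not apply when the error $\alpha$ is assumed from every initial state, as in [6], [7].

### C. Nash Regret of Independent PMD

Let $\bar Q_{i,s}^\pi\in\mathbb R^{\mathcal A_i}$ be the Q-values of player $i$ at $s$, averaged over the other players' actions. Euclidean PMD [1], [4] is the simultaneous update
$$\pi_{i,s}^{(t+1)}=\operatorname{Proj}_{\Delta(\mathcal A_i)}\big(\pi_{i,s}^{(t)}+\eta\bar Q_{i,s}^{\pi^{(t)}}\big).$$
Its performance is measured by
$$\text{Nash-regret}(T)=\frac1T\sum_{t=1}^T\max_{i,\pi_i'}\Big(V_i^{\pi_i',\pi_{-i}^{(t)}}(\rho)-V_i^{\pi^{(t)}}(\rho)\Big).$$

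**Proposition V.5.** *Under Assumption V.1, there are $\eta>0$ and $C$, depending only on $\gamma,\kappa,N$ and $|\mathcal A|$, such that from any initial policy*
$$\text{Nash-regret}(T)\le C\big(T^{-1/2}+\ell\sqrt\alpha\big).$$

The proof is an ascent argument in the style of [4], [7], applied to $\Psi(\rho)$. On the games of Theorem V.4 with $S\ge1/\alpha$, PMD thus reaches accuracy $\tilde O(\sqrt\alpha)$, although every state-wise potential has error $\Omega(1/\log(1/\alpha))$.

## VI. Conclusion and Future Work

An exact potential at one fully supported initial distribution can always be taken in sum form. For approximate potentials, the cost of imposing this form is bounded uniformly in the number of states, and it decays exactly as $1/\log(1/\alpha)$. Three questions remain open.

- Our bounds differ by a factor $\ell^3$ in the square-root regime.
- We have not optimized the dependence on $N$ or $\gamma$, and we do not know whether the dependence on $\kappa$ is necessary.
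- We do not know whether the exponent $1/2$ of $\alpha$ in Proposition V.5 is optimal.

## VII. Proof of Theorem V.3 (Upper Bound)

We first prove a matrix lemma, then deduce Proposition V.2, and finally analyze $\phi$. Throughout we use the entrywise bounds
$$\rho^\top\le\rho^\top G_\pi\le H\kappa\rho^\top,\qquad\gamma\rho^\top P_\pi\le H\kappa\rho^\top. \tag{4}$$
They show that $G_\pi$ and $\gamma P_\pi$ have norm at most $H\kappa$ for $\|\cdot\|_\rho$.

### A. A Matrix Lemma

**Lemma VII.1.** *Let $\mathcal S=\mathcal S_1\sqcup\mathcal S_2$. Let $q>0$ and $\theta$ be vectors and $K$ a matrix with*
$$\textstyle\sum_sq_s\le C_0,\qquad\|\theta\|_\infty\le C_0,\qquad q^\top|K|\le C_0q^\top,$$
*where $|K|$ is taken entrywise. Put $F(t)=q^\top(I-D_tK)^{-1}D_t\theta$ for $t$ near $0$, and let $0<\delta\le1/2$.*

*Suppose that, for all $x,y\in[0,1]^{\mathcal S}$ supported on $\mathcal S_1$ and $\mathcal S_2$ respectively, the Taylor coefficients of $uv$, $u^2v$ and $uv^2$ in $F(ux+vy)$ have absolute value at most $\delta$. Then, with a constant depending only on $C_0$,*
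$$\sum_{s\in\mathcal S_2}q_s\Big|\sum_{z\in\mathcal S_1}K_{sz}\theta_z\Big|\lesssim\min\Big\{\frac1{\log(1/\delta)},\sqrt{|\mathcal S|\delta}\Big\}.$$
*The same holds with $\mathcal S_1$ and $\mathcal S_2$ exchanged.*

*Proof.* In this proof, constants depend only on $C_0$. The hypothesis extends to $x,y$ with entries in $[-1,1]$, with $10\delta$ in place of $\delta$. To see this, split linear arguments into positive and negative parts, and use $B(x)=2B(x^+)+2B(x^-)-B(|x|)$ for a quadratic form $B$. From now on $x$ and $y$ range over such signed vectors, with the same supports.

For $t\in[-1,1]^{\mathcal S}$ define
$$g^t_z=\frac1{q_z}\sum_sq_st_sK_{sz},\qquad h^t_s=\sum_zK_{sz}t_z\theta_z,\qquad\nu_s=q_s|\theta_s| .$$
Then $|g^t_z|\le C_0$ and $\sum_s\nu_s\le C_0^2$.

**Second order.** The coefficient of $uv$ is
$$q^\top(D_xKD_y+D_yKD_x)\theta=\sum_{s\in\mathcal S_2}y_sq_s(h^x_s+\theta_sg^x_s)=\sum_{s\in\mathcal S_1}x_sq_s(h^y_s+\theta_sg^y_s).$$
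Optimizing over signs gives
$$\sum_{s\in\mathcal S_2}q_s|h^x_s+\theta_sg^x_s|\lesssim\delta,\qquad\sum_{s\in\mathcal S_1}q_s|h^y_s+\theta_sg^y_s|\lesssim\delta. \tag{5}$$

Let $Q(x)=\sum_{\mathcal S_2}\nu_s(g_s^x)^2$ and $Q'(y)=\sum_{\mathcal S_1}\nu_s(g^y_s)^2$. Let $M^2$ be the larger of their maxima, so that $M\lesssim1$. By (5) and Cauchy–Schwarz, both sums in the statement are $\lesssim M+\delta$. It remains to bound $M$. By symmetry, assume $M^2=Q(x^*)$.

**Third order.** The coefficient of $u^2v$ is
$$q^\top(D_xKD_yKD_x+D_xKD_xKD_y+D_yKD_xKD_x)\theta,$$
which equals
$$\sum_{s\in\mathcal S_2}y_sq_sg^x_sh^x_s+\sum_{s,z\in\mathcal S_1}x_sx_zq_sK_{sz}\,(h^y_z+g^y_s\theta_z).$$
Take $y=\operatorname{sign}\theta$ on $\mathcal S_2$ and write $g=g^y$. Replace $h^x_s$ by $-\theta_sg^x_s$ and $h_z^y$ by $-\theta_zg_z$. By (5), the bound $|g^x_s|\le C_0$ and the hypothesis on $q^\top|K|$, this changes the expression by $O(\delta)$. Hence, for every $x$,
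$$Q(x)=\sum_{s,z\in\mathcal S_1}x_sx_z\,q_sK_{sz}\theta_z\,(g_s-g_z)+O(\delta). \tag{6}$$

**The square-root bound.** Multiply the entries of $x^*$ by independent uniform signs and average (6). The double sum averages to zero because its diagonal terms vanish. The left side averages to $\sum_sQ(x_s^*e_s)$, where $e_s$ is the $s$-th basis vector. By Cauchy–Schwarz this is at least $Q(x^*)/|\mathcal S|$. Thus $M^2\lesssim|\mathcal S|\delta$.

**The logarithmic bound.** We may assume $M\ge\delta^{1/4}$. For $s\in\mathcal S_1$ put $w_s=\operatorname{arsinh}(g_s/M)$, so that $e^{|w_s|}\le1+2|g_s|/M$. Since $Q'(y)\le M^2$,
$$e^{|w_s|}\lesssim1/M,\qquad\sum_{z\in\mathcal S_1}\nu_ze^{2|w_z|}\lesssim1. \tag{7}$$

Fix an integer $k\ge0$ and partition $\mathbb R$ into intervals $J$ of length $2^{-k}$. Keep only those containing some $w_s$. Let $x^J$ be the restriction of $x^*$ to $\{s:w_s\in J\}$, and put $m_J=\frac12\int_Je^{-|w|}dw$. Since $\sum_Jm_J\le1$, Cauchy–Schwarz gives
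$$M^2=Q\Big(\sum_Jx^J\Big)\le\sum_J\frac{Q(x^J)}{m_J}.$$
If $w_s,w_z\in J$, then
$$1/m_J\lesssim2^ke^{|w_z|},\qquad|g_s-g_z|\lesssim Me^{|w_z|}|w_s-w_z| .$$
Also $1/m_J\lesssim4^k\int_Je^{|w|}dw$, so the first part of (7) gives $\sum_J1/m_J\lesssim4^k/M$. Applying (6) to each $x^J$, we obtain
$$M^2\lesssim M\sum_{s,z\in\mathcal S_1}q_s|K_{sz}||\theta_z|e^{2|w_z|}\;2^k|w_s-w_z|\,\mathbf 1\{|w_s-w_z|\le2^{-k}\}+\frac{4^k\delta}{M}.$$

Now sum over $k=0,\dots,m-1$. For every $\Delta\ge0$ we have $\sum_{k\ge0}2^k\Delta\,\mathbf 1\{\Delta\le2^{-k}\}\le2$. Using $q^\top|K|\le C_0q^\top$ and the second part of (7), we get
$$mM^2\lesssim M+4^m\delta/M .$$
Choose $m=\lceil\log_4\delta^{-1/2}\rceil$. Then $4^m\delta\le4\sqrt\delta\le4M^2$, so $M\lesssim1/m\lesssim1/\log(1/\delta)$. ∎

### B. Proof of Proposition V.2

We may assume that $\alpha$ is below a threshold depending on $\gamma$ and $\kappa$. Otherwise $\omega\gtrsim1$ and the claim is trivial.

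Put $r=r_i-r_j$, $U=V_r$, $\xi=\pi_i'-\pi_i$ and $\zeta=\pi_j'-\pi_j$. For $x,y\in[0,1]^{\mathcal S}$, let $\pi(x,y)$ be obtained from $\pi$ by adding $x_s\xi_s$ to $\pi_{i,s}$ and $y_s\zeta_s$ to $\pi_{j,s}$ at each state $s$. Write $G=G_\pi$ and $q=G^\top\rho$.

Transitions and rewards at $s$ are affine in each of $x_s$ and $y_s$. We can therefore define matrices $K_\bullet$ and vectors $\theta_\bullet$ by
$$\begin{aligned}\gamma(P_{\pi(x,y)}-P_\pi)G&=D_xK_1+D_yK_2+D_xD_yK_{12},\\ r_{\pi(x,y)}+\gamma P_{\pi(x,y)}U^\pi-U^\pi&=D_x\theta_1+D_y\theta_2+D_xD_y\theta_{12}.\end{aligned}$$
The Bellman equation gives
$$U^{\pi(x,y)}-U^\pi=G\,(I-D_xK_1-D_yK_2-D_xD_yK_{12})^{-1}(D_x\theta_1+D_y\theta_2+D_xD_y\theta_{12}). \tag{8}$$
We have $\sum_sq_s=H$ and $\|\theta_1\|_\infty,\|\theta_2\|_\infty\le2H$. Since $|K_1|\le\gamma(P_{\pi_i',\pi_{-i}}+P_\pi)G$, (4) gives $q^\top|K_1|\le2(H\kappa)^3q^\top$. The same holds for $K_2$.

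By (1), the function
$$(u,v)\mapsto\big(U^{\pi(ux,vy)}-U^{\pi(ux,0)}-U^{\pi(0,vy)}+U^\pi\big)(\rho)$$
is bounded by $4\alpha$ on $[0,1]^2$. Its time-$k$ term is bounded by $4\gamma^k$ and is a polynomial of degree at most $k+1$ in each variable. By Lemma X.1, its coefficients of $uv$, $u^2v$ and $uv^2$ are at most $\delta=C_\gamma\alpha\ell^6$ in absolute value. For small $\alpha$ we have $\delta\le1/2$, and both $\delta$ and the bound of Lemma VII.1 are $\lesssim\omega$.

**Off-diagonal terms.** Given a partition $\mathcal S=\mathcal S_1\sqcup\mathcal S_2$, let $K$ and $\theta$ take their rows from $K_1,\theta_1$ on $\mathcal S_1$ and from $K_2,\theta_2$ on $\mathcal S_2$. For $x,y$ supported on the two parts, $D_xD_y=0$, so (8) evaluated at $\rho$ equals $F(x+y)$. Thus Lemma VII.1 applies.

Let $K_1^\circ,K_2^\circ$ denote $K_1,K_2$ with their diagonals set to zero. For a uniformly random partition,
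$$\mathbb E\Big[\mathbf 1\{s\in\mathcal S_2\}\sum_{z\in\mathcal S_1}K_{sz}\theta_z\Big]=\tfrac14(K_2^\circ\theta_1)_s .$$
Write $\|v\|_q=\sum_sq_s|v_s|$. Jensen's inequality and symmetry give
$$\|K_2^\circ\theta_1\|_q+\|K_1^\circ\theta_2\|_q\lesssim\omega .$$
Replacing $\xi_s$ by $x_s\xi_s$ also gives $\|K_2^\circ D_x\theta_1\|_q\lesssim\omega$ for every $x\in[0,1]^{\mathcal S}$.

**Diagonal terms.** Put $b_s=K_1(s,s)\theta_2(s)+K_2(s,s)\theta_1(s)+\theta_{12}(s)$. By (8), the coefficient of $uv$ in $U^{\pi(ux,v\mathbf 1)}$ is
$$G\big(D_xK_1^\circ\theta_2+K_2^\circ D_x\theta_1+D_xb\big). \tag{9}$$
Its value at $\rho$ is at most $\delta$ in absolute value. Hence $|q^\top D_xb|\lesssim\omega$ for every $x\in[0,1]^{\mathcal S}$. Taking the indicators of $\{b>0\}$ and $\{b<0\}$ gives $\|b\|_q\lesssim\omega$.

Since $\|Gv\|_\rho\le\|v\|_q$, (9) with $x=\mathbf 1$ shows that $\|\partial_\xi\partial_\zeta U^\pi\|_\rho\lesssim\omega$. This holds for every base policy and every pair of deviations. At any other point $\tilde\pi$ of the rectangle, write $\xi=(\pi_i'-\tilde\pi_i)-(\pi_i-\tilde\pi_i)$, and likewise for $\zeta$. By bilinearity, the same bound holds at $\tilde\pi$ up to a factor $4$. Integrating over the rectangle proves the proposition. ∎

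### C. From Rectangles to a State-Wise Potential

Let $W_i(\pi_{-i})=(\Psi-V_i)^{\bar\pi_i,\pi_{-i}}$. By (2) and Proposition V.2,
$$\|\Psi^\pi-V_i^\pi-W_i(\pi_{-i})\|_\rho\lesssim N\omega. \tag{10}$$
Using $\Psi(\mu)$ as a potential proves the bound on $\alpha_\mu$.

By (4) and (10), $R^\pi$ is within $O(N\omega)$ in $\|\cdot\|_\rho$ of
$$R_i^\pi=(r_i)_\pi+(I-\gamma P_\pi)W_i(\pi_{-i}).$$
The entry $R_i^\pi(s)$ depends on $\pi_i$ only through $\pi_{i,s}$, and it is affine in $\pi_{i,s}$. Changing one player at a time therefore gives two facts.

1. If $\pi$ and $\pi'$ agree on a set $E$ of states, then $\|\mathbf 1_E(R^\pi-R^{\pi'})\|_\rho\lesssim N^2\omega$.
2. If $\hat\pi_1,\dots,\hat\pi_N$ are independent random deterministic policies with $\mathbb E\hat\pi_i=\pi_i$, then $\|R^\pi-\mathbb ER^{\hat\pi}\|_\rho\lesssim N^2\omega$.

We claim that every deterministic $\pi$ satisfies
$$\|\phi_\pi-R^\pi\|_\rho\lesssim N^2\min\{|\mathcal A|,\log^2(e/\omega)\}\,\omega. \tag{11}$$

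For the first bound, apply Fact 1 to $\pi$ and the random policy $\sigma$ of (3), with $E=\{s:\sigma(s)=\pi(s)\}$. Each state lies in $E$ with probability $1/|\mathcal A|$. Taking expectations and using Jensen's inequality gives $\|\phi_\pi-R^\pi\|_\rho/|\mathcal A|\lesssim N^2\omega$.

For the second bound, let $E$ contain each state independently with probability $p$, independently of $\sigma$. Let $\sigma'$ equal $\pi$ on $E$ and $\sigma$ elsewhere. With $\epsilon_s=\operatorname{sign}(\phi_\pi(s)-R^\pi(s))$, define
$$f(p)=\mathbb E\sum_{s\in E}\rho_s\epsilon_s\big(R^{\sigma'}(s)-R^\pi(s)\big).$$
Fact 1 gives $|f|\lesssim N^2\omega$ on $[0,1]$, and (3) gives $f'(0)=\|\phi_\pi-R^\pi\|_\rho$.

Expand each value function in $\Psi$ as a series in time. The resulting time-$k$ part of $R^{\sigma'}(s)$ is bounded by $2N\gamma^k$. It is a sum over paths starting at $s$, and each summand depends on the policy at no more than $k+2$ states, including $s$. Hence $f=\sum_kf_k$, where $f_k$ is a polynomial of degree at most $k+2$ with $|f_k|\le4N\gamma^k$. Lemma X.1 yields $f'(0)\lesssim N^2\omega\log^2(e/\omega)$, which proves (11).

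By Fact 2 and $\mathbb E\phi_{\hat\pi}=\phi_\pi$, (11) extends to every $\pi\in\Pi$. Finally, $V_\phi^\pi-\Psi^\pi=G_\pi(\phi_\pi-R^\pi)$. Combining this identity with (4), (10) and (11) proves the theorem. ∎

## VIII. Proof of Theorem V.4 (Lower Bound)

**The game.** Fix an integer $n\ge1$ and $0<\tau\le\gamma/(200\log(en))$. Let
$$Z_1=\{1,\dots,n\},\qquad Z_2=\{2n+1,\dots,3n\},\qquad Z=Z_1\cup Z_2 .$$
Player $i$ owns the positions in $Z_i$, whose indicator vector is $\mathbf 1_i\in\mathbb R^Z$. The state space is $Z\times\{+,-\}$, $\rho$ is uniform, and both action sets are $\{\pm1\}$.

- The position jumps from $z$ to $z'\ne z$ with probability $2\tau/(\gamma|z-z'|)$, regardless of the actions. Otherwise it stays in place.
- If the state is $(z,+)$, the owner of $z$ plays $a$, and the position jumps to $z'$, then the new sign is $a\operatorname{sign}(z-z')$. In all other cases the new sign is uniform.
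- Let $r$ equal the owner's action at $(z,+)$ and $0$ at $(z,-)$. The rewards are $r_1=(1+r)/2$ and $r_2=(1-r)/2$.

The jump probabilities are valid because $\sum_{z'\ne z}1/|z-z'|\le2\log(en)$. The position chain is symmetric, so the position is uniform at all times. Hence $\kappa_\rho\le2$.

**Value functions.** Let $L_{zz'}=1/(z-z')$ for $z\ne z'$, and $L_{zz}=0$. Hilbert's inequality [12] states that this matrix, indexed by any set of integers, has spectral norm at most $3.14159\ldots<3.2$.

Let $t\in[-1,1]^Z$ list the owners' mean actions. The probabilities $p_k(z)$ of being at $(z,+)$ at time $k$ satisfy
$$p_0=\frac{\mathbf 1}{4n},\qquad p_{k+1}^\top=\frac{\mathbf 1^\top}{4n}+\frac\tau\gamma\,p_k^\top D_tL .$$
Therefore $\sum_k\gamma^kp_k=\frac H{4n}v(t)$, where
$$v(t)^\top=\mathbf 1^\top(I-\tau D_tL)^{-1}.$$
The column sums of $\tau|L|$ are at most $1/100$, so every entry of $v(t)$ lies in $[2/3,4/3]$. For $\theta\in\mathbb R^Z$, put $f_\theta(t)=\frac1nv(t)^\top D_t\theta$. Then $U=V_1-V_2$ satisfies $U(\rho)=\frac H4f_{\mathbf 1}(t)$.

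**Step 1: the game is nearly potential at $\rho$.** Let $X$ be the diagonal matrix with $X_{zz}=z$. Then $XL-LX=\mathbf 1\mathbf 1^\top-I$, and $X$ commutes with $D_t$. For every $k\ge0$,
$$0=\operatorname{tr}\big[X(D_tL)^{k+1}-(D_tL)^{k+1}X\big]=(k+1)\operatorname{tr}\big[(D_tL)^kD_t(\mathbf 1\mathbf 1^\top-I)\big].$$
So $\mathbf 1^\top(D_tL)^kD_t\mathbf 1=\operatorname{tr}[(D_tL)^kD_t]$, and
$$U(\rho)=\frac H{4n}\sum_{k\ge0}\tau^k\operatorname{tr}\big[(D_tL)^kD_t\big]. \tag{12}$$
Only closed walks remain in (12), and a closed walk that involves both players must cross between $Z_1$ and $Z_2$ twice.

To quantify this, write $L=L_0+L_1$, where $L_0$ consists of the two diagonal blocks. Then $\|L_1\|_F^2\le2$. For $u\in[0,1]$, the matrix $L_0+uL_1$ is a convex combination of $L_0$ and $L$, so its spectral norm is at most $3.2$.

Let $h_k(u)=\operatorname{tr}[(D_t(L_0+uL_1))^kD_t]$. The block structure gives $h_k'(0)=0$. Each of the $k(k-1)$ terms of $h_k''$ contains two factors $L_1$, so $|h_k''|\le2k(k-1)3.2^{k-2}$. Replacing $L$ by $L_0$ thus changes (12) by at most
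$$\frac H{4n}\sum_{k\ge2}k(k-1)3.2^{k-2}\tau^k=\frac{H\tau^2}{2n(1-3.2\tau)^3}\le\frac{H\tau^2}n .$$
After this replacement, (12) has the form $F_1(t|_{Z_1})+F_2(t|_{Z_2})$. Since $V_1=(H+U)/2$ and $V_2=(H-U)/2$, the potential $(F_1-F_2)/2$ gives
$$\alpha_\rho\le H\tau^2/n. \tag{13}$$

**Step 2: every state-wise potential has a large error.** Let $\phi$ be arbitrary, with error $\beta$ at $\rho$. Restrict attention to policies in which all actions other than the owners' actions at the states $(z,+)$ are fixed to $+1$.

The position is always uniform, so there are vectors $\theta',\theta''$ with
$$V_\phi(\rho)=\text{const}+\frac H{4n}v(t)^\top(D_t\theta'+\theta'').$$
Since $v(t)^\top=\mathbf 1^\top+\tau v(t)^\top D_tL$, this equals $\text{const}+\frac H4f_\theta(t)$ with $\theta=\theta'+\tau L\theta''$.

Put $\theta^1=\frac12\mathbf 1-\theta$, $\theta^2=\frac12\mathbf 1+\theta$ and $b=4\beta/H$. By the definition of the error, changing $t$ on $Z_i$ changes $f_{\theta^i}$ by at most $b$. Compare $t=0$ with the vector equal to $\operatorname{sign}\theta^i$ on $Z_i$ and to $0$ elsewhere. This gives
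$$\frac1n\sum_{z\in Z_i}|\theta^i_z|\le\frac32b,\qquad i=1,2.$$
Because $\theta^1+\theta^2=\mathbf 1$, it follows that $\|\theta^1-\mathbf 1_2\|_1\le3nb$. Hence $|f_{\theta^1}-f_{\mathbf 1_2}|\le4b$ everywhere, and
$$|f_{\mathbf 1_2}(\mathbf 1)-f_{\mathbf 1_2}(\mathbf 1_2)|\le9b .$$

Expand this difference in powers of $\tau$. The constant term vanishes. The linear term is $\frac\tau n\mathbf 1_1^\top L\mathbf 1_2\le-\tau/3$. By the spectral bound, the remaining terms sum in absolute value to at most
$$\frac{2\sqrt2\,(3.2\tau)^2}{1-3.2\tau}\le30\tau^2\le\frac\tau6 .$$
Thus $9b\ge\tau/6$, that is,
$$\beta_\rho\ge H\tau/216. \tag{14}$$

**Step 3: other initial distributions.** Let $\mu^\pm$ be uniform on $Z_1\times\{\pm\}$, so that $\mu^\pm\le4\rho$. By the Bellman equation, $Y_z=U(z,+)-U(z,-)$ satisfies $Y=D_t(\mathbf 1+\tau LY)$. Hence
$$U(\mu^+)-U(\mu^-)=\frac1n\mathbf 1_1^\top(I-\tau D_tL)^{-1}t,$$
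which vanishes whenever $t=0$ on $Z_1$.

Take the rectangle of this quantity with corners $t=0,\mathbf 1_1,\mathbf 1_2,\mathbf 1$. Its constant term vanishes, and it has the same linear term and remainder bound as in Step 2. Its absolute value is therefore at least $\tau/6$. By (1),
$$\max\{\alpha_{\mu^+},\alpha_{\mu^-}\}\ge\tau/48. \tag{15}$$

**Choice of parameters.** Take
$$n=\min\{\lfloor S/4\rfloor,\lceil1/\alpha\rceil\},\qquad\tau=\min\Big\{\sqrt{n\alpha/H},\ \frac\gamma{200\log(en)}\Big\}.$$
Then (13) gives $\alpha_\rho\le\alpha$. Moreover, $\log(en)\le3\ell$ and $n\alpha\ge\min\{S\alpha/8,1\}$. So $\tau\ge c_\gamma\min\{1/\ell,\sqrt{S\alpha}\}$ for some $c_\gamma>0$, and (14) and (15) complete the proof. ∎

## IX. Proof of Proposition V.5 (Nash Regret)

In this section, constants may also depend on $N$ and $|\mathcal A|$, and $\eta\le1$. Write $\pi=\pi^{(t)}$, $\xi=\pi^{(t+1)}-\pi$ and $\Delta_t=\sum_{i,s}\rho_s\|\xi_{i,s}\|_2^2$.

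**First derivative.** By (1) and (2), a deviation of player $i$ changes $(\Psi-V_i)(\rho)$ by at most $4N\alpha$. By Lemma X.1, the derivative of this function along any direction $\pi_i'-\pi_i$ is $O(\alpha\ell^2)$.

Each $\xi_{i,s}$ has entries summing to zero and norm $O(\eta)$. Hence $\xi_i$ is $O(\eta)$ times a difference of two policies. The projection satisfies $\langle\bar Q_{i,s}^\pi,\xi_{i,s}\rangle\ge\|\xi_{i,s}\|_2^2/\eta$, and $\partial_{\xi_i}V_i^\pi(\rho)=\sum_s(G_\pi^\top\rho)_s\langle\bar Q^\pi_{i,s},\xi_{i,s}\rangle$. Using (4),
$$\partial_\xi\Psi^\pi(\rho)\ge\Delta_t/\eta-O(\eta\alpha\ell^2).$$

**Second derivative.** Along the segment from $\pi$ to $\pi+\xi$, each value function $V=Gr$ appearing in $\Psi$ satisfies
$$V'=G(r'+\gamma P'V),\qquad V''=G(r''+\gamma P''V+2\gamma P'V').$$
Let $h_s=\sum_i\|\xi_{i,s}\|_1$, and let $P_a$ be the kernel of the constant policy $a\in\mathcal A$. Entrywise,
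$$|V'|\lesssim Gh,\qquad|r''+\gamma P''V|\lesssim h^2,\qquad|P'|\le D_h\textstyle\sum_aP_a .$$
The nonnegative operator $\gamma\sum_aP_aG$ is bounded on $L^\infty$, and on $L^1(\rho)$ by (4). By the Schur test it is bounded on $L^2(\rho)$. Hence $|V''(\rho)|\lesssim\Delta_t$. For a sufficiently small constant $\eta$, Taylor's formula gives
$$\Psi^{\pi^{(t+1)}}(\rho)-\Psi^{\pi^{(t)}}(\rho)\ge\frac{\Delta_t}{2\eta}-O(\eta\alpha\ell^2). \tag{16}$$

**Nash gap.** Optimality of the projection gives $\langle\pi'_{i,s}-\pi_{i,s},\bar Q^\pi_{i,s}\rangle\lesssim\|\xi_{i,s}\|_2/\eta$ for every $\pi_i'$. The performance difference identity reads
$$V_i^{\pi_i',\pi_{-i}}(\rho)-V_i^\pi(\rho)=\sum_s\big(G_{\pi_i',\pi_{-i}}^\top\rho\big)_s\langle\pi'_{i,s}-\pi_{i,s},\bar Q^\pi_{i,s}\rangle .$$
By (4) and Cauchy–Schwarz, the Nash gap at time $t$ is $\lesssim\sqrt{\Delta_t}/\eta$. Sum (16) over $t$, use $|\Psi(\rho)|\le NH$, and apply Jensen's inequality. This gives $\text{Nash-regret}(T)^2\lesssim1/(\eta T)+\alpha\ell^2$. ∎

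## X. Auxiliary Lemma

**Lemma X.1.** *Let $f=\sum_{k\ge0}f_k$ on $[0,1]$ or $[0,1]^2$, where $f_k$ is a polynomial of degree at most $k+2$ in each variable. Suppose that $|f_k|\le B\gamma^k$ and $|f|\le B\epsilon$, with $0<\epsilon\le1$. Then every partial derivative of $f$ of order $j\le3$ is bounded by $C_\gamma B\epsilon\log^{2j}(e/\epsilon)$.*

*Proof.* Markov's inequality [2] states that a polynomial $p$ of degree $d$ satisfies $\|p'\|_\infty\le2d^2\|p\|_\infty$ on $[0,1]$. Let $k_0=\lceil H\log(e/\epsilon)\rceil$, so that $\gamma^{k_0}\le\epsilon$.

The polynomial $\sum_{k<k_0}f_k$ has degree at most $k_0+1$ in each variable and is bounded by $(1+H)B\epsilon$. Applying Markov's inequality $j$ times bounds its derivative as claimed. Applying it to each remaining term bounds the derivative of the tail by
$$\sum_{k\ge k_0}\big(2(k+2)^2\big)^jB\gamma^k\le C_\gamma Bk_0^{2j}\gamma^{k_0},$$
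which is also of the claimed order. ∎
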